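# The Number of Local Search Steps for the Competitive Facility Location Problem on a Path

Claude

*Autonomous unpublished manuscript*

**Abstract**—Beresnev and Mel'nikov solve the competitive facility location problem approximately by a local search that starts from an optimal solution of an estimating problem. We study how long this search can last and how much a larger neighborhood can shorten it. The network is a path with $m$ vertices, consumers choose a nearest facility, and each step must increase the Leader's profit and may change at most $r$ sites, where $2\le r\le m$. We show that the worst-case number of steps under the best pivot rule is $2^{\Theta(m/r)}$, up to a factor polynomial in $m$. The lower bound holds for every pivot rule, from the prescribed initial solution, and with opening costs that do not depend on the site. It uses demands with $O(m/r+\log m)$ binary digits. The upper bound holds for the best improvement rule from every initial solution. Thus a polynomial number of steps can be guaranteed exactly when $r=\Omega(m/\log m)$. We also prove that finding the local optimum reached in the neighborhood of Beresnev and Mel'nikov is PSPACE-hard on a path, where a global optimum can be found in polynomial time.

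Keywords: *competitive facility location, estimating problem, local search, pivot rule, lower bound, PSPACE-hardness*

## INTRODUCTION

In the competitive facility location problem, two firms enter a market one after the other. The Leader opens some facilities, and the Follower answers with facilities that maximize its own profit. Every consumer then goes to the open facility it likes best. The Leader's profit is to be maximized.

Beresnev and Mel'nikov [3] proposed a method with two parts. A single-level estimating problem supplies an upper bound and an initial solution. This solution is then improved by local search in a small neighborhood $N_0$, whose elements are selected according to the profitability of facilities. Four pivot rules are compared in [3], and on random networks they need about 3–7 steps on average. No worst-case estimate of the number of steps is given.

The general problem is $\Sigma_2^P$-hard [10]. Local search is exponential in the worst case already for the $p$-median problem [1] and for metric facility location [4]; these results use tight PLS-reductions in the sense of [14]. The problem on a path is different. It has polynomial algorithms [2], so it is not PLS-hard unless all problems of PLS are polynomially solvable. Moreover, the method of [3] computes its own initial solution, so an example cannot simply prescribe a bad one.

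The closest results on easy problems concern valued constraints of small width. Some improving sequences are exponentially long for constraints forming a path [7], and steepest ascent can be exponential at pathwidth four [8]. All improving sequences from a given start can be exponential for Max-Cut of degree four [11], for Boolean constraints of pathwidth three [9], and for constraints with bounded occurrence [6]. In these examples a step changes one variable. Steps that exchange a bounded number of elements are studied from the parameterized viewpoint in [5]. We know of no earlier result, for location problems or for constraints of small width, that determines how the exponent depends on the radius of the neighborhood.

Here we determine this dependence for the problem on a path with $m$ vertices. If a step changes at most $r\ge2$ sites and $m\ge 221r+213$, then there is an instance on which every pivot rule needs at least
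$$2^{\lfloor (m-213)/(221r)\rfloor}$$
improving steps to get from the unique solution of the estimating problem to a local optimum. In this instance every facility costs the Leader 40 and the Follower 30, and all consumers have the same service radius. These data are of the kind used in the experiments of [3], but the demands are specially chosen. In the other direction, the best improvement rule in the full neighborhood of radius $r$ stops after $O(e^{12m/r}m^4\log m)$ steps on every path. So the first rule of [3] is optimal in this neighborhood, up to the constant in the exponent and a polynomial factor. We also show that the result of the search in $N_0$ cannot be predicted in polynomial time unless P = PSPACE.

Section 1 gives the definitions. Section 2 shows that the Leader's profit on a path can reproduce an arbitrary sum of functions of consecutive variables. Sections 3 and 4 prove the lower and upper bounds. Section 5 proves PSPACE-hardness and states the limits of the results.

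## 1. STATEMENT OF THE PROBLEM

The sites and the consumers are the vertices $I=\{1,\dots,m\}$ of a path with positive edge lengths. We regard them as points of a line, numbered from left to right. Consumer $j$ has a linear order $\succ_j$ on $I$ in which a strictly nearer site is always preferred; ties are resolved arbitrarily. Serving $j$ from $i$ brings income $p_{ij}\ge0$, and $i\succ_j k$ implies $p_{ij}\ge p_{kj}$. Opening site $i$ costs the Leader $f_i$ and the Follower $g_i$.

The Leader chooses a *solution* $X\subseteq I$, and the Follower chooses $Z\subseteq I\setminus X$. Each consumer is served by its best site in $X\cup Z$, if this set is nonempty. The profit of a firm is its income minus its opening costs. As in [3], the Follower is noncooperative: among the sets maximizing its profit, it takes one that is worst for the Leader. Let $L(X)$ be the resulting profit of the Leader.

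Call an instance *standard* if $f_i=40$ and $g_i=30$ for all $i$, and there are a radius $d$ and demands $b_j>0$ such that
$$p_{ij}=\begin{cases}b_j,&\text{if the distance between } i \text{ and } j \text{ is at most } d,\\ 0&\text{otherwise.}\end{cases}$$
In the first case we say that $i$ *reaches* $j$.

The estimating problem of [3] is defined as follows. Put
$$S_j(i)=\{k\mid k\succ_j i\},\qquad J_j(i)=\{j'\mid S_{j'}(i)\subseteq S_j(i)\}.$$
Let $h_{ij}=1$ if
$$\sum_{j'\in J_j(i),\ k\succ_{j'}i}p_{kj'}<g_k\qquad\text{for all }k\in S_j(i),\tag{1}$$
and let $h_{ij}=0$ otherwise. Put
$$E(X)=-\sum_{i\in X}f_i+\sum_{j\in I}\max_{i\in X}p_{ij}h_{ij},\qquad E(\varnothing)=0.$$
It is proved in [3, Lemma 2 and the proof of the Theorem] that
$$L(X)\le E(X)\qquad\text{for all }X\subseteq I.\tag{2}$$
The search of [3] starts from a maximizer $X^*$ of $E$.

The *profitability* $\Delta_k(X)$ of a site $k\in X$ is its income when only the sites of $X$ are open, minus $f_k$. The neighborhood $N_0(X)$ has one element for each $k\in I$. For $k\in X$ this element is $X\setminus\{k\}$. For $k\notin X$ it is obtained from $X'=X\cup\{k\}$ in one of two ways.

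- If $\Delta_k(X')\ge0$, then a site $l\in X$ minimizing $\Delta_l(X')$ is removed, provided that this minimum is negative.
- If $\Delta_k(X')<0$, then a site $l\in X$ maximizing $\Delta_k(X'\setminus\{l\})$ is removed, provided that this maximum is nonnegative.

Let $H_r(X)$ be the set of solutions whose symmetric difference with $X$ has at most $r$ elements. Both $N_0(X)$ and the add–drop–swap neighborhood $N_3(X)$ of [3] lie in $H_2(X)$.

An *$r$-ascent* is a sequence $X^0,X^1,\dots$ with $X^{t+1}\in H_r(X^t)$ and $L(X^{t+1})>L(X^t)$. A solution is *locally optimal* for a neighborhood if none of its neighbors has greater profit. A local optimum for $N_3$, or for $H_r$ with $r\ge2$, is also a local optimum for $N_0$.

**Lemma 1.** *For every instance on a path there are numbers $\omega(i,k)$, $0\le i<k\le m+1$, such that $L(X)$ is the sum of $\omega(i,k)$ over all pairs of consecutive elements of $X\cup\{0,m+1\}$.*

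**Proof.** A consumer in $X$ is served at its own vertex. A consumer strictly between consecutive elements $i<k$ can be served only by $i$, by $k$, or by a Follower's site between them; here $0$ and $m+1$ are fictitious and serve nobody. Hence both profits are sums over the intervals, and each term depends only on the ends of the interval and the part of $Z$ inside it.

The Follower therefore maximizes its profit, and then minimizes the Leader's income, in each interval separately. Let $\omega(i,k)$ be the Leader's resulting income from the interior of the interval, plus $p_{kk}-f_k$ if $k\le m$. □

The Follower's choice in an interval is a longest path problem in an acyclic graph, with arc lengths that are pairs compared lexicographically. So the numbers $\omega(i,k)$ can be computed in polynomial time. One more longest path computation gives a maximizer of $L$. Adding a counter of changed sites to it gives a best element of $H_r(X)$, in time polynomial in the input size for every $r$.

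## 2. REPRESENTATION OF CHAIN FUNCTIONS BY STANDARD INSTANCES

Let $K\ge1$ and $D\ge2$. A *chain function* is a function
$$\Phi(y)=\sum_{t=0}^{K}\varphi_t(y_t,y_{t+1}),\qquad y=(y_1,\dots,y_K)\in\{0,\dots,D-1\}^K,$$
where $y_0=y_{K+1}=0$ and the $\varphi_t$ are arbitrary rational-valued functions on $\{0,\dots,D-1\}^2$. Only comparisons of values of $\Phi$ will matter. After a common shift and positive scaling we may therefore assume that $0\le\varphi_t<1$.

Given $\Phi$ and an integer
$$m\ge (K+1)(2D^2+D+1)+KD+2,\tag{3}$$
we build a standard instance with $m$ vertices. The value of $y_t$ will be the position of the Leader's facility in a small cluster. The Follower's best reply between two adjacent clusters will produce the term $\varphi_t$.

Put $\sigma=D^2$, $d=30\sigma$, $o_t=100\sigma t$, and $\varepsilon=1/(3m)$. Define functions $\alpha$ and $\beta_t$ on $\{0,\dots,\sigma-1\}$ by
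$$\alpha(Dc+a)=\varepsilon\big(2(Dc+a)+[a\ne c]\big),\qquad \beta_t(Dc+a)=\varepsilon\big(2(Dc+a)-\varphi_t(c,a)\big).$$
Here $0\le a,c<D$, and $[a\neq c]$ is 1 if $a\ne c$ and 0 otherwise. We have $\alpha(0)=0$, and the successive increments of these functions lie in $[\varepsilon,3\varepsilon]$.

For $1\le t\le K$, the *cluster* $C_t$ consists of the points $o_t+4a$, $0\le a<D$. It lies in $[o_t,o_t+\sigma]$. Its two extreme points have demand 25, and its other points have demand $\varepsilon$. The clusters $C_0=\{o_0\}$ and $C_{K+1}=\{o_{K+1}\}$ each consist of one point of demand 50.

For $0\le t\le K$, the *gap* $t$ consists of the following vertices.

| Vertices | Position | Demand |
|---|---|---|
| $u_{t,q}$, $1\le q<\sigma$ | $o_t+25\sigma+2q-1$ | $\alpha(q)-\alpha(q-1)$ |
| $P_t$ | $o_t+34\sigma$ | $16$ |
| $k_{t,c}$, $0\le c<D$ | $o_t+50\sigma+4Dc$ | $\varepsilon$ |
| $Q_t$ | $o_t+66\sigma$ | $16$ |
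| $w_t$ | $o_t+70\sigma$ | $\varepsilon$ |
| $v_{t,q}$, $1\le q<\sigma$ | $o_t+75\sigma+2q-1$ | $\beta_t(q)-\beta_t(q-1)$ |

The number of vertices so far is the right side of (3). Any further vertices are placed at $o_{K+2},o_{K+3},\dots$ and have demand $\varepsilon$.

Call the vertices of demand 16, 25, or 50 *heavy*. All other vertices together have demand less than 1. The coordinates give three facts.

(a) A site of $C_t$ reaches $C_t$, all $u_{t,q}$, and all $v_{t-1,q}$, whenever these exist. It reaches $w_{t-1}$ if and only if it is the point $o_t$. It reaches nothing else.

(b) The site $k_{t,c}$ reaches exactly the vertices of gap $t$.

(c) Every other site reaches at most one vertex of demand 16, and reaches vertices of at most one cluster.

Put $X(y)=\{o_t+4y_t\mid 0\le t\le K+1\}$ and call these solutions *regular*. They have one site in each cluster and no other sites.

**Lemma 2.** *If $X$ is not regular, then $L(X)\le E(X)<10(K+2)$.*

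**Proof.** Take a site $i$ outside the clusters and any cluster. Let $j$ be the heavy vertex of this cluster farthest from $i$. If the cluster has another heavy vertex $j'$, then $j'$ lies between $i$ and $j$, so $S_{j'}(i)\subseteq S_j(i)$. Also $j\succ_{j'}i$. Hence the sum in (1) for $k=j$ is at least 50, and $h_{ij}=0$. Thus $i$ can collect in $E$ at most 25 from the heavy vertices of the cluster.

Now credit each heavy demand counted in $E(X)$ to a site of $X$. If a cluster meets $X$, credit its heavy demand 50 to one site of $X$ in it. Credit each other counted heavy vertex $j$ to some $i\in X$ with $p_{ij}h_{ij}>0$. By (a), such a site is outside the clusters.

Subtract the cost 40 from the credit of each site. The chosen site in a cluster has balance 10, and any further site in that cluster has balance $-40$. By (b) and (c), a site outside the clusters has balance at most $32-40=-8$ if it is credited with no vertex of a cluster. Otherwise its balance is at most $25+16-40=1$. There are at most two sites of the last kind for each cluster that misses $X$, so such a cluster accounts for at most 2 in place of 10.

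If $X$ is not regular, then it misses a cluster or has a site of balance at most $-8$. Adding the demands that are not heavy gives $E(X)<10(K+2)-8+1$. It remains to apply (2). □

**Lemma 3.** *For every $y$ we have $L(X(y))\ge10(K+2)$, and the difference $L(X(y))-\varepsilon\Phi(y)$ does not depend on $y$.*

**Proof.** Let $Z$ be an optimal reply to $X(y)$. A site of $Z$ in a cluster wins at most one of its heavy vertices, since these do not lie strictly on the same side of the Leader's site. A site of $Z$ outside the clusters wins no vertex of a cluster. By (a) and (c), every site of $Z$ other than the $k_{t,c}$ has income less than 26, so closing it would increase the Follower's profit. Hence $Z$ consists of sites $k_{t,c}$.

The total demand of a gap is less than 33, which does not pay for two facilities. A single site $k_{t,c}$ wins both $P_t$ and $Q_t$ and earns at least $32>30$. So $Z$ has exactly one site in each gap. The Leader keeps all the clusters, which proves the inequality.

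Let $k_{t,c}\in Z$, $a=y_t$, and $a'=y_{t+1}$. The midpoints between $k_{t,c}$ and the two adjacent sites of the Leader are
$$o_t+25\sigma+2(Dc+a)\qquad\text{and}\qquad o_t+75\sigma+2(Dc+a').$$
So the Leader keeps the vertices $u_{t,q}$ with $q\le Dc+a$ and the vertices $v_{t,q}$ with $q>Dc+a'$. Its income from the gap is
$$\alpha(Dc+a)+\beta_t(\sigma-1)-\beta_t(Dc+a')=\beta_t(\sigma-1)+\varepsilon\big(2a-2a'+[a\ne c]+\varphi_t(c,a')\big).$$

By (b), the Follower receives all the remaining demand of the gap, so it chooses $c$ to minimize this expression. Since $0\le\varphi_t<1$, the only minimizer is $c=a$. Now sum over $t$. The terms $2y_t-2y_{t+1}$ cancel because $y_0=y_{K+1}=0$, and what remains is a constant plus $\varepsilon\Phi(y)$. □

**Lemma 4.** *The only maximizer of $E$ is $X(0)$. If $y$ and $y'$ differ in exactly one coordinate, then $X(y')\in N_0(X(y))$.*

**Proof.** By (2) and Lemmas 2 and 3, every maximizer of $E$ is regular. We claim that $h_{ij}=1$ whenever $i\in C_t$ reaches $j$.

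The set $S_j(i)$ lies within distance $2d=60\sigma$ of $i$. Every heavy vertex to the right of $C_t$ prefers $Q_t$ to $i$; for $P_t$ the two distances are $32\sigma$ and at least $33\sigma$. Since $Q_t$ is at distance at least $65\sigma$ from $i$, none of these vertices belongs to $J_j(i)$. The heavy vertices to the left of $C_t$ are excluded in the same way, using $P_{t-1}$.

A consumer can prefer $k$ to $i$ only if it lies strictly on the same side of $i$ as $k$. So the heavy vertices of $C_t$ contribute at most 25 to each sum in (1). All these sums are less than 26, which proves the claim.

By (a), it follows that $E(X(y))$ is a constant plus $\varepsilon$ times the number of zero coordinates of $y$. This gives the first assertion.

For the second, let $X(y')$ arise from $X(y)$ by replacing $l\in C_t$ with $k\in C_t$, and put $X'=X(y)\cup\{k\}$. While both $k$ and $l$ are open, each serves one heavy vertex of $C_t$, and $k$ reaches no other heavy vertex. Hence $\Delta_k(X')<26-40<0$, and the profitability of $k$ stays negative after removing any site of $X(y)$ other than $l$. On the other hand, $\Delta_k(X'\setminus\{l\})\ge10$. So the element of $N_0(X(y))$ corresponding to $k$ is $X(y')$. □

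Lemmas 2–4 show that an $r$-ascent from $X^*=X(0)$ visits only regular solutions. Each of its steps increases $\Phi$ and changes at most $\lfloor r/2\rfloor$ coordinates of $y$. It has not reached a local optimum for $N_0$ as long as $\Phi$ can be increased by changing one coordinate.

## 3. LOWER BOUND FOR THE NUMBER OF STEPS

We need a chain function whose long ascents cannot be cut short by changing many coordinates at once. It imitates a train of gears in which each wheel turns twice as fast as the preceding one. A wheel is a block of coordinates that advances one coordinate at a time, much like a Johnson counter. Repeated doubling along a chain also underlies [7–9]. The additional property needed here is Lemma 5.

Fix $s\ge1$ and $\rho\ge2$, and put $K=s\rho$. Divide $1,\dots,K$ into $s$ *blocks* of $\rho$ consecutive indices. Let $\mu_t=2$ if $t$ is the first index of a block, and $\mu_t=1$ otherwise. For an integer vector $n=(n_1,\dots,n_K)$, put $n_0=1$ and
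$$e_t=n_t-\mu_tn_{t-1},\qquad 1\le t\le K.$$
Call $n$ *admissible* if
$$e_t\in\begin{cases}\{-2,-1,0\},&\text{if }\mu_t=2,\\ \{-1,0,1\},&\text{if }\mu_t=1\text{ and }n_{t-1}\text{ is odd},\\ \{0\},&\text{if }\mu_t=1\text{ and }n_{t-1}\text{ is even}.\end{cases}\tag{4}$$
The last two lines say that each block is either constant or has the form $(u,\dots,u,u',\dots,u')$ with $u$ odd and $u'=u\pm1$. The zero vector is admissible. So is the vector $\bar n$ equal to $2^q$ on the $q$th block, $1\le q\le s$.

The *code* of $n$ is the vector $y$ with $y_t=n_t\bmod10$. Call a pair $(y_{t-1},y_t)$ *allowed* if $y_t-\mu_ty_{t-1}$ is congruent modulo 10 to a value permitted by (4). The parity in (4) is read from $y_{t-1}$, and for $t=1$ we use $n_0=1$ in place of $y_0$. An allowed pair determines $e_t$ uniquely. Hence coding is a bijection between the admissible vectors and the vectors $y$ all of whose pairs are allowed.

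Solving the recurrence $n_t=\mu_tn_{t-1}+e_t$ gives
$$\sum_{t=1}^K n_t=\text{const}+\sum_{t=1}^K\lambda_te_t$$
with positive integers $\lambda_t\le K2^s$. Let $\varphi_{t-1}$ equal $\lambda_te_t$ on allowed pairs and $-5(\lambda_1+\dots+\lambda_K)$ on all other pairs, and let $\varphi_K=0$. This defines a chain function $\Phi$ with $D=10$.

At the code of an admissible vector $n$, the function $\Phi$ equals $\sum n_t$ minus a constant. Since $|e_t|\le2$, every other vector $y$ has a smaller value than all these codes.

**Lemma 5.** *If the codes of admissible vectors $n$ and $n'$ differ in at most $\rho-1$ coordinates, then $\sum_t|n'_t-n_t|\le2(\rho-1)$.*

**Proof.** Put $\delta_t=n'_t-n_t$, so that $\delta_0=0$. Entries of an admissible vector in the same block differ by at most 1. Hence entries of $\delta$ in the same block differ by at most 2.

We show by induction over the blocks that $|\delta_t|\le2$. Suppose this holds at the index preceding a block. By (4), $|\delta_t|\le2\cdot2+2=6$ at the first index of the block, and so $|\delta_t|\le8$ throughout the block. The codes agree at some index of the block. There $\delta_t$ is divisible by 10, and is therefore zero. Hence $|\delta_t|\le2$ throughout the block.

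It follows that $\delta_t=0$ wherever the codes agree. Each of the at most $\rho-1$ remaining indices contributes at most 2. □

**Lemma 6.** *If $n\ne\bar n$ is admissible, then some coordinate of $n$ can be increased by 1 without losing admissibility.*

**Proof.** Call a block *tight* if $e_t=0$ at its first index. A tight block begins with an even number and so is constant. If all blocks are tight, then $n=\bar n$. So we may take the last block that is not tight. Increase one of its entries by 1, chosen as follows:

- the first entry, if the block is constant and even;
- the last entry, if the block is constant and odd;
- the first entry equal to $u-1$, if the block is $(u,\dots,u,u-1,\dots,u-1)$;
- the last entry equal to $u$, if the block is $(u,\dots,u,u+1,\dots,u+1)$.

In each case the block keeps a permitted form. At its first index, $e_t$ was negative and grows by at most 1. At the first index of the next block, if there is one, $e_t$ was zero and becomes $0$ or $-2$. Thus (4) still holds. □

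**Theorem 1.** *Let $r\ge2$, $s\ge1$, and $m\ge221s(\lfloor r/2\rfloor+1)+213$. There is a standard instance on a path with $m$ vertices such that*

1. *the estimating problem has a unique optimal solution $X^*$;*
2. *every $r$-ascent from $X^*$ to a local optimum for $N_0$ has at least $2^s$ steps.*

*The demands are rational numbers with $O(s+\log m)$ binary digits.*

**Proof.** Put $\rho=\lfloor r/2\rfloor+1$ and apply Section 2 to the chain function above. For $D=10$ the right side of (3) is $221K+213$. Lemma 4 gives the first assertion, and the bound on the $\lambda_t$ gives the size of the demands.

By Lemmas 2 and 3, an $r$-ascent from $X(0)$ visits only solutions $X(y)$ in which $y$ is the code of an admissible vector. By Lemmas 4 and 6, such a solution is not locally optimal for $N_0$ unless this vector is $\bar n$. So $\sum n_t$ must grow from 0 to $\rho(2^{s+1}-2)$. By Lemma 5, one step adds at most $2(\rho-1)$. The number of steps therefore exceeds $2^s-1$. □

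For $r=2$, Theorem 1 shows that Algorithms 1–3 of [3] make at least $2^{\lfloor(m-213)/442\rfloor}$ steps on some path with $m\ge655$ vertices. Replacing $N_0$ by $N_3$ does not change this. Algorithm 4 of [3] forbids some moves and may stop earlier, but then its result is not locally optimal.

## 4. UPPER BOUND FOR THE BEST IMPROVEMENT RULE

The *best improvement rule* in $H_r$ moves from $X$ to an element of $H_r(X)$ of greatest profit, as long as this profit exceeds $L(X)$. Ties are resolved arbitrarily. In this section the instance on a path need not be standard.

We cut each solution into pieces small enough to be replaced in one step. The main point is that few sets of cutting points suffice for all solutions. Allowing all sets of about $m/r$ points would add a factor $\log r$ to the exponent. To avoid it, we take from each piece its first element in a random order, a device familiar from document fingerprinting [15]. Randomness is used only in the analysis.

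Call $R\subseteq X$ a *$q$-skeleton* of $X$ if at most $2(q-1)$ elements of $X$ lie strictly between any two consecutive elements of $R\cup\{0,m+1\}$.

**Lemma 7.** *For every integer $q$ with $1\le q\le m$ there is a family $\mathcal R$ of at most $(m+1)e^{3m/q}$ subsets of $I$ that contains a $q$-skeleton of every $X\subseteq I$.*

**Proof.** Put $A=2(m/q)^2$. For a permutation $\pi$ of $I$, let $\mathcal R_\pi$ consist of the sets $R$ with $\sum_{i\in R}\pi(i)\le A$. For every $\tau>0$,
$$|\mathcal R_\pi|\le e^{\tau A}\prod_{i\ge1}(1+e^{-\tau i})\le\exp(\tau A+1/\tau).$$
Taking $\tau=A^{-1/2}$ gives $|\mathcal R_\pi|\le e^{2\sqrt A}\le e^{3m/q}$.

Fix $X$. Divide it from left to right into groups of $q$ consecutive elements and a remainder of fewer than $q$ elements. From each full group take the element with the least value of $\pi$. The resulting set $R$ is a $q$-skeleton of $X$.

If $\pi$ is uniformly random, the least value in a group has expectation $(m+1)/(q+1)\le m/q$. There are at most $m/q$ groups. By Markov's inequality, $R\in\mathcal R_\pi$ with probability at least $1/2$.

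Take $m+1$ independent permutations. The probability that all of them fail for some $X$ is at most $2^m2^{-m-1}<1$. So, for some choice of these permutations, the union of the families $\mathcal R_\pi$ is as required. □

**Theorem 2.** *Let $2\le r\le m$. For every instance on a path with $m$ vertices and every initial solution, the best improvement rule in $H_r$ stops after $O(e^{12m/r}m^4\log m)$ steps. The implied constant is absolute.*

**Proof.** Put $q=\lfloor r/4\rfloor+1$ and take $\mathcal R$ from Lemma 7. Then $|\mathcal R|\le(m+1)e^{12m/r}$. Assign to each visited solution one of its $q$-skeletons in $\mathcal R$. It suffices to show that each $R\in\mathcal R$ is assigned $O(m^3\log m)$ times.

Let $Y$ have the greatest profit among all solutions with $q$-skeleton $R$. Let $X$ be a visited solution assigned to $R$, and put $\gamma=L(Y)-L(X)\ge0$.

The set $R$ cuts the path into at most $m+1$ intervals. Replacing $X$ by $Y$ inside one interval changes at most $4(q-1)\le r$ sites. By Lemma 1, the changes in profit caused by these separate replacements add up to $\gamma$. So if $\gamma>0$, the step taken from $X$ gains at least $\gamma/(m+1)$.

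Let $\gamma_1>\gamma_2>\cdots$ be the values of $\gamma$ at the successive solutions assigned to $R$. Only the last can be zero. Since the profit never decreases,
$$\gamma_{i+1}\le\Big(1-\frac1{m+1}\Big)\gamma_i.$$
Keep every $(m+1)$th positive term, starting with the first, and let $\ell$ be the number of terms kept. Each is at most half of the preceding one. It remains to show that $\ell=O(m^2\log m)$. This is an instance of a lemma of Goemans (see [13]), and we include a proof.

Each kept term exceeds the sum of all later kept terms, so their $2^\ell$ subset sums are distinct. By Lemma 1, each term is the scalar product of the fixed vector $\omega$ with a vector in $\{-1,0,1\}^M$, where $M=\binom{m+2}{2}$. The subset sums of these $\ell$ vectors must be distinct as well. Each coordinate of such a sum takes at most $\ell+1$ values. Hence $2^\ell\le(\ell+1)^M$, which gives $\ell=O(M\log M)=O(m^2\log m)$. □

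**Corollary.** *Let $r=r(m)$ satisfy $2\le r\le m$, and let local search in $H_r$ start from an optimal solution of the estimating problem. Some pivot rule makes polynomially many steps on all instances on a path if and only if $r=\Omega(m/\log m)$. In that case the best improvement rule does so.*

**Proof.** If $r=\Omega(m/\log m)$, the bound of Theorem 2 is polynomial. Otherwise $m/(r\log m)\to\infty$ along some sequence of values of $m$. Since $\lfloor r/2\rfloor+1\le r$, Theorem 1 applies for large $m$ in this sequence with $s=\lfloor(m-213)/(221r)\rfloor$. Then $s/\log m\to\infty$, so $2^s$ is not polynomially bounded. □

The choice of rule matters in Theorem 2. Suppose a rule looks at the rest of $H_r$ only when $N_0$, or $N_3$, contains no improvement. On the instances of Theorem 1 built for radius 2, it makes $2^{\Omega(m)}$ steps however large $r$ is.

## 5. COMPLEXITY OF PREDICTING THE RESULT OF THE SEARCH

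One might hope to compute the final solution without performing all the steps. To exclude this, we let the last block of Section 3 drive a computation. We use the known ideas of simulating a cellular automaton with local clocks [12] and of encoding a computation by constraints on adjacent symbols [16].

**Theorem 3.** *For every language in PSPACE there is a polynomial-time algorithm that turns a word into a standard instance on a path and a site $i^*$ such that*

1. *the estimating problem has a unique optimal solution $X^*$;*
2. *all 2-ascents from $X^*$ to a local optimum for $N_0$ end at the same solution;*
3. *this solution contains $i^*$ if and only if the word belongs to the language.*

*In particular, computing the local optimum reached from $X^*$ in $N_0$ or in $N_3$ is PSPACE-hard under every pivot rule.*

**Proof.** Write a deterministic polynomial-space machine for the language as a cellular automaton in the usual way. This gives a fixed alphabet $\Gamma$ with symbols $\#$ and $\mathrm{yes}$, a fixed map $\theta:\Gamma^3\to\Gamma$, and rows
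$$z^{\tau+1}_i=\theta(z^\tau_{i-1},z^\tau_i,z^\tau_{i+1}),\qquad\tau\ge0.$$
All rows equal $\#$ outside the positions $1,\dots,N$, where $N$ is polynomial in the length of the word. The row $z^0$ is computable in polynomial time. For $\tau\ge|\Gamma|^N$ we have $z^\tau_1=\mathrm{yes}$ exactly when the word is accepted.

Choose $s=O(N)$ with $2^s\ge|\Gamma|^N$, and take the construction of Section 3 with $\rho=2$. Append $N+1$ coordinates, numbered $i=0,\dots,N$. The $i$th holds an integer $\nu_i$ and a triple $W_i\in\Gamma^3$. Put $\nu_{-1}=n_{2s}$, and call all the $n_t$ and $\nu_i$ *clocks*. A state is *admissible* if it satisfies (4) and the following conditions:

- $\nu_i-\nu_{i-1}\in\{-1,0\}$ for $0\le i\le N$;
- $W_0$ begins with $\#,\#$, and $W_N$ ends with $\#$;
- if $i\ge1$ and $\nu_i=\nu_{i-1}$, the first two symbols of $W_i$ are the last two symbols of $W_{i-1}$;
- if $i\ge1$ and $\nu_i=\nu_{i-1}-1$, the last symbol of $W_{i-1}$ is $\theta(W_i)$.

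Code the new coordinates by $(\nu_i\bmod10,W_i)$. All conditions can be checked on adjacent coordinates of the code, and the differences $\nu_i-\nu_{i-1}$ play the role of the $e_t$. As in Section 3, we obtain a chain function that equals the sum of the clocks, up to a constant, on codes of admissible states and is smaller elsewhere. We take $D=10|\Gamma|^3$; pairs involving an unused value are not allowed.

Call an admissible state *correct* if $\nu_i\ge0$ and $W_i=(z^{\nu_i}_{i-1},z^{\nu_i}_i,z^{\nu_i}_{i+1})$ for $0\le i\le N$. Triples of this form always satisfy the last three conditions. Renumber the values of each coordinate so that the correct state with all clocks zero has code 0. Now apply Section 2. Lemma 4 gives the first assertion.

We show that a 2-ascent visits only correct states. A step leads to an admissible state and changes one coordinate of the code. The clocks before this coordinate do not change, and its own clock changes by at most 2. The next clock changes by at most 6 and keeps its residue modulo 10, so it does not change. Neither do the later clocks. Thus exactly one clock changes, and it increases.

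If this clock is some $n_t$, correctness is preserved. If it is $\nu_i$ with $i\ge0$, then by the first condition it grows by 1. Afterwards $\nu_i=\nu_{i-1}$, and $\nu_{i+1}=\nu_i-1$ if $i<N$. The first two symbols of the new $W_i$ are then forced by $W_{i-1}$, or are $\#,\#$ if $i=0$. Its last symbol is $\theta(W_{i+1})$, or $\#$ if $i=N$. These are the correct symbols.

Finally, consider a correct state that is locally optimal for $N_0$. By Lemma 4, no change of one coordinate improves it. If $\nu_i<\nu_{i-1}$ for some $i$, we could take the last such $i$, increase $\nu_i$ by 1, and write the correct triple. Hence all $\nu_i$ equal $n_{2s}$. If $n\ne\bar n$, the increase given by Lemma 6 would be admissible, since it leaves $\nu_0-n_{2s}\in\{-1,0\}$.

So $n=\bar n$ and all $\nu_i=2^s$. This determines the state, and in it $W_0=(\#,\#,z_1^{2^s})$. Let $i^*$ be the site representing the value $(2^s\bmod10,(\#,\#,\mathrm{yes}))$ of the first appended coordinate. □

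The results have three limits. First, the constants in the exponents of Theorems 1 and 2 do not match. Second, the lower bound concerns the time to reach an exact local optimum by improving steps. The total gain in our examples is less than 1, so they say nothing about the precision of a search stopped early, and they do not cover methods that accept worse solutions. Third, the demands need many digits. This cannot be avoided, because with polynomially bounded integer data every ascent has polynomial length.
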